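# The Average-Case Number of Iterations of the Multiplicative Update for Nonnegative Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many iterations the multiplicative update of Sha *et al.* needs on a large random problem. Consider nonnegative least squares with an $m\times n$ Gaussian matrix, an independent Gaussian right-hand side, and $m/n\to\alpha>1$. The number of iterations needed to reach relative objective error $\eta$ is asymptotic to
$$\frac{\sqrt{2m/\pi}}{\alpha-1/2}\,(3\eta)^{-1/3}.$$
This holds in probability, with $n\to\infty$ first and $\eta\to0$ second, from any deterministic initial solution whose entries are bounded away from zero and infinity. The same formula holds for the modified update of Katayama and Takahashi if its lower bound is at most a fixed negative power of $n$. The main step is an exact $t^{-3}$ law for the associated random Lotka–Volterra equation.

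## 1. Introduction

Quadratic programming (QP) with nonnegativity constraints includes nonnegative least squares and the subproblems of nonnegative matrix factorization [1]. For these problems Sha *et al.* [2, 3] introduced a multiplicative update that has no step size. Katayama and Takahashi [4] found a gap in its convergence proof and obtained global convergence by keeping every variable above a constant $\epsilon$. They also counted iterations on random problems of growing size and observed almost no difference between the two updates.

Existing theory does not predict these counts. Global convergence results [4, 5] give no dependence on the dimension. The local analysis in [2] gives geometric decay at rates set by the margins of the solution, but the smallest margin of a large random problem is close to zero. For the continuous-time version of the update, the usual relative entropy argument gives the error bound $O(1/t)$.

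Exact average-case rates are known for unconstrained quadratic minimization [6, 7], where the iterates are polynomials in the matrix. For nonlinear dynamics, mean-field theory gives rigorous descriptions over bounded time intervals [8]. Physicists have applied it to random Lotka–Volterra equations [9], and it has also been applied to the closely related diagonal linear networks [10]. The equilibria of random Lotka–Volterra equations were analyzed rigorously in [11]. We know of no earlier proof of an exact average-case rate for a multiplicative update.

In this paper, we prove such a rate for overdetermined Gaussian nonnegative least squares. In the limit of large dimension followed by high accuracy, the error decays as the inverse cube of the iteration count, with an explicit constant. A polynomially small $\epsilon$ does not change this law. A fixed $\epsilon$ gives linear convergence to the solution of the perturbed problem.

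Our proof deletes one variable at a time. This is the cavity or leave-one-out method, used for optimization problems in [12] and for algorithms in [13]. The new ingredient is a corrected cavity trajectory whose error stays bounded over long times.

## 2. Multiplicative Updates and Random Problems

We consider the problem
$$\text{minimize } F(v)=\tfrac12v^{\mathrm T}Av+b^{\mathrm T}v\quad\text{subject to } v\ge0, \tag{1}$$
where $A$ is positive definite. Its optimal solution and value are $v^*$ and $F^*$, and $g(v)=Av+b$. Let $A^+$ and $A^-$ be the entrywise positive and negative parts of $A$, and let $|A|=A^++A^-$. With $a_i^k=(A^+v^k)_i$ and $c_i^k=(A^-v^k)_i$, the update is
$$v_i^{k+1}=\max(\epsilon,\gamma_i^kv_i^k),\qquad \gamma_i^k=\frac{-b_i+\sqrt{b_i^2+4a_i^kc_i^k}}{2a_i^k}. \tag{2}$$
The case $\epsilon=0$ is the original update [3], and the case $\epsilon>0$ is the modified one [4].

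We use one fact from [3, 4]. For positive $u$ and $v$, the function
$$G(u,v)=\sum_i\Big[\frac{(A^+v)_i}{2v_i}u_i^2-(A^-v)_iv_i\log\frac{u_i}{v_i}+b_iu_i\Big]-\tfrac12v^{\mathrm T}A^-v$$
satisfies $F(u)\le G(u,v)$, with equality at $u=v$, and $v^{k+1}$ minimizes $G(\cdot,v^k)$ subject to $u\ge\epsilon\mathbf 1$. In particular, $F(v^k)$ is nonincreasing.

**Assumption 1** *We have $A=X^{\mathrm T}X$ and $b=-X^{\mathrm T}y$. The matrix $X\in\mathbb R^{m\times n}$ has independent $N(0,1/m)$ entries, $y\sim N(0,I_m)$ is independent of $X$, and $m/n\to\alpha\in(1,\infty)$. The initial solution $v^0$ is deterministic, with entries in $[1/C_0,C_0]$ for a constant $C_0$.*

Thus (1) minimizes $\|Xv-y\|$ over $v\ge0$. With probability tending to one, every row of $A$ has a negative entry, so all iterates are positive. Also, with exponentially small failure probability,
$$\lambda I\preceq A\preceq\lambda^{-1}I \tag{3}$$
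for a constant $\lambda=\lambda(\alpha)>0$ [14]. We put
$$\sigma=1-\frac1{2\alpha},\qquad k_0=\frac{\sqrt{2m/\pi}}{\alpha-1/2}.$$

We say that random variables $Q_{n,t}$ tend to $q$ *in the iterated limit* if, for every $\delta>0$,
$$\lim_{t\to\infty}\limsup_{n\to\infty}\mathbb P(|Q_{n,t}-q|>\delta)=0.$$

## 3. The Inverse-Cube Law

The main result is the following.

**Theorem 1** *Let Assumption 1 hold, and let $0\le\epsilon\le n^{-\beta}$ for a fixed $\beta>0$. For $k=\lfloor\tau k_0\rfloor$,*
$$\tau^3\,\frac{F(v^k)-F^*}{|F^*|}\longrightarrow\frac13$$
*in the iterated limit $n\to\infty$, $\tau\to\infty$.*

The limit depends on neither $v^0$ nor $\epsilon$. The number of iterations follows from it.

**Theorem 2** *Under the hypotheses of Theorem 1, let $k(\eta)$ be the first $k$ with $F(v^k)-F^*\le\eta|F^*|$. Then $(3\eta)^{1/3}k(\eta)/k_0\to1$ in the iterated limit $n\to\infty$, $\eta\to0$.*

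*Proof:* Apply Theorem 1 with $\tau=(1\pm\delta)(3\eta)^{-1/3}$, and use the monotonicity of $F(v^k)$. □

A fixed lower bound leads to different behavior. Let $F_\epsilon^*$ be the minimum of $F$ subject to $v\ge\epsilon\mathbf 1$.

**Proposition 1** *Let Assumption 1 hold and let $0<\epsilon\le1/C_0$. There is $c=c(\alpha,C_0)>0$ such that, with probability tending to one, for all $k$,*
$$F(v^k)-F^*_\epsilon\le(1-c\epsilon/\sqrt n)^k\,(F(v^0)-F^*_\epsilon).$$

*Proof:* Monotonicity and (3) give $\|v^k\|=O(\sqrt n)$, so $a_i^k+c_i^k=O(\sqrt n)$. Hence the Hessian of $G(\cdot,v^k)$ is at most $(C\sqrt n/\epsilon)I$ on $\{u\ge v^k/2\}$. Let $v^k+d$ be the minimizer subject to $v\ge\epsilon\mathbf 1$. For $0\le s\le1/2$, strong convexity gives
$$F(v^{k+1})\le G(v^k+sd,v^k)\le F(v^k)-s(F(v^k)-F_\epsilon^*)-\frac{s}{2}\Big(\lambda-\frac{Cs\sqrt n}{\epsilon}\Big)\|d\|^2.$$
Take $s=c\epsilon/\sqrt n$. □

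To prove Theorem 1, we compare (2) with the Lotka–Volterra equation
$$\dot u_j=-u_j\,g_j(u),\qquad u(0)=v^0. \tag{4}$$
This is also the entropic mirror flow of $F$, and the gradient flow of $F$ after the substitution $u_j=w_j^2/4$.

**Theorem 3** *Under Assumption 1, in the iterated limit,*
$$\frac{t^3\,(F(u(t))-F^*)}{n}\longrightarrow\frac{\pi^2}{3\,\sigma\sqrt{2\pi\sigma}}.$$

Informally, at time $t$ a fraction of order $1/t$ of the variables have not yet revealed whether they vanish at the optimum. Each of them contributes an error of order $1/t^2$. We prove Theorem 3 in Section 4 and Theorem 1 in Section 5.

## 4. Proof of Theorem 3

Throughout, $n$ is large and $M=\sqrt{\log n}$. We write $f\lesssim f'$ if $f\le Cf'$, where $C$ depends only on $\alpha$, $C_0$ and any moment order $p$ involved. The columns of $X$ are $x_j$, and $h^\pm=\max(\pm h,0)$. Put
$$g^*=g(v^*),\qquad r^*=y-Xv^*,\qquad S=\{j:v_j^*>0\}.$$
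We call $\mu_j=v_j^*+g_j^*$ the *margin* of variable $j$.

The proof has three steps:

(i) obtain a preliminary rate from the distribution of the margins (Lemmas 1 and 2);

(ii) compare each variable with the solution of a scalar equation (Lemmas 3 and 4);

(iii) show that only margins of order $1/t$ matter, and compute their contribution (Lemmas 5 and 6).

**Lemma 1** *With probability $1-O(n^{-3})$, the following hold.*

*(a) We have (3), $|b_j|\lesssim M$, $|\|x_j\|-1|\lesssim M/\sqrt n$, and $|A_{ij}|\lesssim M/\sqrt n$ for $i\ne j$.*

*(b) The ratios $\|y\|^2/m$, $|S|/n$ and $\|r^*\|^2/m$ are within $o(1)$ of $1$, $1/2$ and $\sigma$, respectively.*

*(c) We have $\sum_j\log^2\mu_j\lesssim n$, and $\#\{j:\mu_j\le\delta\}\lesssim n\delta$ for all $\delta\ge n^{-1/2}$.*

*Moreover, in probability, the empirical law of $\sigma v_j^*-g_j^*$ tends to $N(0,\sigma)$, and $n^{-1}\sum_jv_j^*\to(2\pi\sigma)^{-1/2}$.*

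*Proof:* Part (a) follows from (3) and Gaussian tail bounds. For the rest we use a classical sign symmetry; compare [15].

For an index set $I$, let $\beta^I$ and $r^I$ be the coefficient vector and residual of the unconstrained regression of $y$ on $X_I$. If the vector $(\beta^I,-X_{I^c}^{\mathrm T}r^I)$ is positive, then $S=I$ and this vector lists the margins. Negating one column of $X$ negates only the corresponding entry of the vector and preserves $r^I$. Therefore $S$ is uniformly distributed over all subsets. Given $S=I$, the margins are distributed as the absolute values of this vector.

Let $s=|I|$. Standard Gaussian regression theory gives $\|r^I\|^2\sim\chi^2_{m-s}$ and
$$\beta^I\sim z\sqrt{m/\chi^2_{m-s+1}},\qquad X_{I^c}^{\mathrm T}r^I\sim z'\|r^I\|/\sqrt m,$$
where $z$ and $z'$ are standard Gaussian vectors. The two scalar factors concentrate at $\sigma^{-1/2}$ and $\sigma^{1/2}$. The claims now follow from Chernoff bounds at dyadic $\delta$, the finiteness of all moments of $\log|z_j|$, and the law of large numbers. □

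For the solution of (4), put $\theta=\log u$, $e=u-v^*$, $Y(t)=\int_0^te$, and
$$N=F(u)-F^*=\tfrac12e\cdot Ae+g^*\cdot u,$$
$$K=\sum_jK_j,\qquad K_j=v_j^*\log\frac{v_j^*}{u_j}-v_j^*+u_j.$$
Differentiation shows that $N$ is nonincreasing and that
$$-\dot K=e\cdot Ae+g^*\cdot u=2N-g^*\cdot u\ \ge\ \max(N,\lambda\|e\|^2). \tag{5}$$

**Lemma 2** *If (a)–(c) of Lemma 1 hold, then for $t\le\log n$,*
$$\|Y\|^2\lesssim n,\qquad K\lesssim\frac n{1+t},\qquad\|e\|^2\lesssim N\lesssim\frac n{(1+t)^2},\qquad\sum_{j\notin S}u_j\lesssim\frac n{(1+t)^{4/3}}.$$

*Proof:* Let $\theta^0=\log v^0$. Since $AY=\theta^0-\theta-tg^*$,
$$\frac d{dt}\,\tfrac12Y\cdot AY=\sum_j(\theta_j^0-\theta_j-tg_j^*)e_j.$$
For $j\in S$, we use $(\theta_j-\log v_j^*)e_j\ge K_j$. For $j\notin S$, we use $u(z-\log u)\le e^{z-1}$ with $z=\log\mu_j-t\mu_j+1$. In both cases the $j$-th summand is at most
$$(\theta_j^0-\log\mu_j)e_j-K_j+\mu_je^{-\mu_jt}.$$
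Integration gives
$$\tfrac12Y\cdot AY+\int_0^tK\le C\sqrt n\,\|Y\|+n.$$
Thus $\|Y\|^2+\int_0^tK\lesssim n$. Both $K$ and $N$ are nonincreasing and initially $O(n)$. This gives the bound on $K$, and (5) gives $N(t)\le2K(t/2)/t$.

Finally, splitting the margins at $\delta$ gives $\sum_{j\notin S}u_j\lesssim\sqrt{n\delta}\,\|e\|+N/\delta$. Take $\delta=(1+t)^{-2/3}$. □

We now fix $i$ and write $x=x_i$. A tilde denotes an object of the problem with column $i$ deleted. All such objects are independent of $x$. Define
$$R(t)=\int_0^t(y-Xu)\,ds,\qquad\text{so that}\qquad\theta=\theta^0+X^{\mathrm T}R.$$
Let $P$ be the orthogonal projection onto the orthogonal complement of $\{x_j:j\in\tilde S\}$. Define
$$h=h_i=x\cdot\tilde r^*,\qquad\xi(t)=\theta_i^0-x\cdot\tilde X\tilde Y(t),\qquad\sigma_i=\|Px\|^2,$$
$$p_j=x_j\cdot Px\quad(j\ne i),\qquad x-Px=\sum_{j\in\tilde S}q_jx_j.$$
Then $\theta_i^0+x\cdot\tilde R=ht+\xi$, and $p_j=0$ on $\tilde S$. Sums over $j\notin\tilde S$ exclude $i$.

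Suppose the reduced problem satisfies Lemma 1(a)–(c). Given that problem, $p_j$ and $q_j$ are centered Gaussians of variance $O(1/n)$, and $\xi(t)$ has variance $O(1)$ by Lemma 2.

Let $\mathcal G$ be the event that Lemma 1(a)–(c) holds for the full problem and all $n$ reduced problems, and that, for every $i$,
$$\sigma_i=\sigma+o(1),\qquad|h|+\sup_{t\le\log n}|\xi(t)|\lesssim M,\qquad\max_j|p_j|+\max_j|q_j|\lesssim M/\sqrt n.$$
Tail bounds on a polynomial grid of times give $\mathbb P(\mathcal G)\to1$. **In the rest of this section we work on $\mathcal G$, and expectations include its indicator.**

**Lemma 3** *We have $g_i^*=h^-$ and $v_i^*=h^+/\sigma+o(1)$, uniformly in $i$. If $h\le0$, then $v_i^*=0$.*

*Proof:* If $h\le0$, then $(\tilde v^*,0)$ satisfies the KKT conditions. If $h>0$, it does not, so $v_i^*>0$ and $g_i^*=0$.

In the latter case put $s=h/\sigma_i$ and $v=(\tilde v^*-sq,s)$, where $q$ is extended by zero. Then $y-Xv=\tilde r^*-sPx$. Hence $g(v)$ vanishes on $\tilde S\cup\{i\}$ and equals $\tilde g_j^*+sp_j$ elsewhere.

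The vector $\min(v,g(v))$ is therefore supported on indices with $\tilde\mu_j\lesssim M^2/\sqrt n$. It has $O(M^2\sqrt n)$ nonzero entries, each $O(M^2/\sqrt n)$, so its norm is $o(1)$. Under (3), the standard error bound $\|v-v^*\|\lesssim\|\min(v,g(v))\|$ holds for all $v\in\mathbb R^n$ [16, Theorem 2.3.3]. This proves the claim. □

Let $\|\cdot\|_p$ denote the conditional $L^p$ norm given the reduced problem and $h$. Under this conditioning, $x\cdot d$ is Gaussian for any fixed $d$, with mean $O(|h|\|d\|/\sqrt n)$ and variance $O(\|d\|^2/n)$. In bounds on $\|\cdot\|_p$, we allow the implied constant to contain a factor $e^{C|h|}$. This is harmless, because the conditional density of $h$ is at most $Ce^{-ch^2}$.

The scalar model for $u_i$ is
$$w(t)=\frac{e^{ht+\xi(t)}}{1+\sigma_i\int_0^te^{hs+\xi(s)}ds},\qquad W(t)=\int_0^tw.$$
It satisfies $\log w=ht+\xi-\sigma_iW$. Its noiseless counterpart is
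$$\omega(t)=\Big(e^{-ht}+\int_0^te^{-hs}ds\Big)^{-1},$$
which solves $\dot\omega=\omega(h-\omega)$ with $\omega(0)=1$. Elementary estimates give
$$\frac{e^{-|h|t}}{1+t}\le\omega\le h^++\frac1{1+t},\qquad\omega\ge\frac h{1+h}\ \ (h>0),\qquad\omega\le\frac{e^{-|h|t/2}}t\ \ (h\le0). \tag{6}$$

We compare $R$ with the corrected trajectory $\hat R=\tilde R-WPx$. Put
$$\hat u_j=e^{\theta_j^0+x_j\cdot\hat R},\qquad Z=R-\hat R,\qquad\zeta_j=x_j\cdot Z=\log(u_j/\hat u_j),$$
$$D=\sum_j(u_j-\hat u_j)\zeta_j,\qquad\Xi(t)=\sup_{s\le t}\|Z(s)\|+\Big(\int_0^tD\Big)^{1/2}.$$
Note that $\hat u_i=w$, and $\hat u_j=\tilde u_je^{-Wp_j}$ for $j\ne i$. In particular, $|\log(u_i/w)|\lesssim\Xi$.

**Lemma 4** *For $p\ge1$ and $t\le\log n$,*
$$\|w/\omega\|_p+\|\omega/w\|_p\lesssim1,\qquad\|\Xi(t)\|_p\lesssim1+h^+t^{5/6}.$$
*If $1\le t\le\frac12\log n$, then $U=\int_t^{2t}u_i$ satisfies $\|U\|_p\lesssim1+h^+t$. If also $h\le0$, then $\|U\|_1\lesssim(1+|h|t)^{-4}$.*

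*Proof:* The ratio $\omega(t)/w(t)$ is a weighted average of $e^{-\xi(t)}$ and the quantities $\sigma_ie^{\xi(s)-\xi(t)}$, with weights depending only on $h$ and $t$. These quantities and their reciprocals have bounded moments. Jensen's inequality gives the first assertion. It follows that
$$\|w\|_p\lesssim h^++(1+t)^{-1},\qquad\|W\|_p\lesssim h^+t+\log(1+t).$$
The same representation shows that $w,W\le n^{o(1)}$ on $\mathcal G$.

Direct differentiation gives
$$\dot{\hat R}=y-X\hat u+\sum_{j\ne i}\rho_jx_j,\qquad\rho_j=\begin{cases}wq_j,&j\in\tilde S,\\ \hat u_j-\tilde u_j,&j\notin\tilde S.\end{cases}$$
Consequently,
$$\frac d{dt}\,\tfrac12\|Z\|^2=-D-\sum_{j\ne i}\rho_j\zeta_j. \tag{7}$$
Since $\zeta(e^\zeta-1)\ge\frac12\min(\zeta^2,|\zeta|)$, we have
$$|\rho_j\zeta_j|\le\tfrac12(u_j-\hat u_j)\zeta_j+\rho_j^2/\hat u_j\qquad\text{whenever }|\rho_j|\le\hat u_j/4. \tag{8}$$
Put
$$J(t)=\{j\in\tilde S:\tilde u_j(t)<(1+t)^{-1/2}\},\qquad\Pi(t)=\sum_{j\notin\tilde S}\tilde u_jp_j^2.$$
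The condition in (8) holds for every $j\notin J\cup\{i\}$, because $w|q_j|$ and $W|p_j|$ are at most $n^{-1/2+o(1)}$. For $j\notin\tilde S$ we also have $\rho_j^2/\hat u_j\lesssim W^2\tilde u_jp_j^2$. The terms of (7) with $j\in J$ contribute at most $Cw\|q_J\|\|Z\|$. Integrating (7), we obtain
$$\Xi(t)^2\lesssim\int_0^t\Big[w^2\|q\|^2(1+s)^{1/2}+W^2\Pi\Big]ds+\Big(\int_0^tw\|q_J\|\,ds\Big)^2. \tag{9}$$

An index in $J(t)$ has either $\tilde v_j^*<2(1+t)^{-1/2}$ or $|\tilde e_j|\ge(1+t)^{-1/2}$. Lemmas 1 and 2 therefore give $|J(t)|\lesssim n(1+t)^{-1/2}$. Since $J$ and $\tilde u$ do not depend on $x$, Minkowski's inequality gives
$$\big\|\,\|q\|\,\big\|_p\lesssim1,\qquad\big\|\,\|q_J\|\,\big\|_p\lesssim(1+t)^{-1/4},\qquad\|\Pi\|_p\lesssim(1+t)^{-4/3}. \tag{10}$$
By Hölder's inequality, the right-hand side of (9) has $L^p$ norm $\lesssim1+(h^+)^2t^{5/3}$. This proves the bound on $\Xi$.

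The increment of $R-\tilde R=Z-WPx$ over $[t,2t]$ has the form $-Xd$ with $d_i=U$. Thus (3) gives
$$U\lesssim\Xi(2t)+\int_t^{2t}w,$$
which proves the bound on $\|U\|_p$.

Finally, let $h\le0$. On the event $\sup_{s\le2t}|\zeta_i(s)|\le|h|t/4$, the last bound in (6) shows that the contribution to $\|U\|_1$ is $\lesssim e^{-|h|t/4}$. The complementary event has conditional probability $\lesssim(1+|h|t)^{-8}$, by the moment bound on $\Xi$. The Cauchy–Schwarz inequality completes the proof. □

From now on, $t\ge1$ is fixed while $n\to\infty$. Given $\Lambda\ge1$, call variable $i$ *slow* if $|h_i|\le\Lambda/t$. Put
$$I_i=\int_t^{2t}\big(K_i(s)+t\,g_i^*u_i(s)\big)\,ds.$$

**Lemma 5** *For every $\delta>0$, all $\Lambda\ge\Lambda(\delta)$, and large $n$,*
$$\frac tn\,\mathbb E\sum_{i\text{ not slow}}I_i\le\frac\delta\lambda\,\frac{t^2\,\mathbb EK(t)}n+C_\delta\Big(\frac1\Lambda+\frac1t\Big). \tag{11}$$
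*Moreover,*
$$\sup_{t\ge1}\ \limsup_{n\to\infty}\ t^2\,\mathbb EK(t)/n<\infty. \tag{12}$$

*Proof:* If $h<-\Lambda/t$, then $I_i=(1+|h|t)U$. By Lemma 4, integration over these $h$ contributes $O(1/(t\Lambda))$ for each $i$.

If $h>\Lambda/t$, then $g_i^*=0$, and $v_i^*$ is comparable to $h$ by Lemma 3. Put $L=(\log(v_i^*/u_i))^+$. We always have $K_i\le(1+L)e_i^2/v_i^*$, and we have $K_i\le v_i^*L$ when $L>0$. Choose $\Lambda$ so large that $\delta tv_i^*\ge1$. Then
$$K_i\le\delta t\,e_i^2+v_i^*L\,\mathbf 1\{1+L>\delta tv_i^*\}. \tag{13}$$
By (5), the first terms, summed over $i$ and integrated over $[t,2t]$, give at most $\delta tK(t)/\lambda$.

On $[t,2t]$, Lemma 4 and (6) give $\|1+L\|_p\lesssim1+ht^{5/6}$. By Markov's inequality, the conditional mean of the second term of (13) is at most
$$C_\delta e^{Ch}\,h\,(1+ht^{5/6})\big((ht)^{-24}+t^{-4}\big).$$
Its integral against the density of $h$ over $h>\Lambda/t$ is at most $C_\delta(t^{-2}\Lambda^{-1}+t^{-3})$. This proves (11).

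A given variable is slow with probability $O(\Lambda/t)$. For a slow variable, use $K_i\le u_i+v_i^*L$ and $tv_i^*+tg_i^*\lesssim\Lambda$. Lemma 4 and (6) then give $\|I_i\|_1\le C_\Lambda$.

Let $\kappa(t)$ be the upper limit in (12), and take $\delta=\lambda/8$. Since $tK(2t)\le\sum_iI_i$, we obtain
$$\kappa(2t)\le\kappa(t)/2+C.$$
Lemma 2 bounds $\kappa$ on $[1,2]$, so (12) follows. □

To describe the slow variables, define
$$\phi(z)=\frac z{1-e^{-z}},\qquad\psi_1(z)=\phi(z)-z^++z^+\log\frac{z^+}{\phi(z)},\qquad\psi_2(z)=z^-\phi(z),$$
with $\phi(0)=1$ and $0\log0=0$.

**Lemma 6** *Fix $\Lambda$, and condition on $\mathcal G$ and on variable $i$ being slow. As $n\to\infty$ and then $t\to\infty$, the expectation of*
$$\int_t^{2t}\Big(\Big|K_i(s)-\frac{\psi_1(hs)}{\sigma s}\Big|+t\Big|g_i^*u_i(s)-\frac{\psi_2(hs)}{\sigma s^2}\Big|\Big)ds$$
*tends to zero, uniformly in $i$.*

*Proof:* The symbols $O_P$ and $o_P$ refer to this conditioning and this order of limits. Lemma 4 gives $\Xi(2t)=O_P(1)$.

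Split $x\cdot(R-\tilde R)$ according to $x=Px+\sum_jq_jx_j$, and differentiate the first part. This gives the exact identity
$$\log u_i(s)=hs-\sigma_i\int_0^su_i+f(s),\qquad f=\xi+E_1+E_2, \tag{14}$$
where
$$\dot E_1=-\sum_{j\notin\tilde S}p_j(u_j-\tilde u_j),\qquad E_1(0)=0,\qquad E_2=\sum_{j\in\tilde S}q_j\zeta_j.$$
Let $t'=t^{3/4}$. We show that $f$ is almost constant on $[t',2t]$.

*The term $\xi$.* The conditional density of $h$ near zero is bounded above and below. Thus conditioning on slowness increases the law of the reduced problem by at most a constant factor. Applying (12) to that problem gives $\tilde K(t')=O_P(n/t'^2)$. By (5), the conditional mean of $\int_{t'}^{2t}|\dot\xi|$ is
$$\lesssim n^{-1/2}\int_{t'}^{2t}\|\tilde e\|\lesssim\big(t\tilde K(t')/n\big)^{1/2}=o_P(1).$$

*The term $E_1$.* We have $(u_j-\hat u_j)^2\le\max(u_j,\hat u_j)(u_j-\hat u_j)\zeta_j$, and $\max(u_j,\hat u_j)\lesssim\tilde u_je^{C\Xi}$. Hence
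$$|\dot E_1|\lesssim e^{C\Xi}(D\Pi)^{1/2}+W\Pi.$$
By (10) and the Cauchy–Schwarz inequality, $\int_{t'}^{2t}|\dot E_1|=O_P(t'^{-1/6}+t'^{-1/3}\log t)=o_P(1)$.

*The term $E_2$.* We have $\sup_{s\le2t}|E_2|\lesssim\|q\|\,\Xi(2t)=O_P(1)$. Separating $J$ from $\tilde S\setminus J$ also gives
$$|E_2(s)|\lesssim\Xi\|q_J\|+\|q\|e^{C\Xi}(1+s)^{1/4}D^{1/2}.$$
Thus $\int_{t'}^{2t}|E_2|=O_P(t^{3/4})=o_P(t)$.

Solving (14) for $s\in[t,2t]$ gives
$$\frac1{u_i(s)}=\frac{e^{h(t'-s)+f(t')-f(s)}}{u_i(t')}+\sigma_i\int_{t'}^se^{h(z-s)+f(z)-f(s)}dz.$$
The first term is $O_P(t')$ by Lemma 4 and (6). In the second term, the exponent is bounded in probability. Also, $f(z)-f(s)$ tends to zero in probability and in normalized Lebesgue measure. Since $\int_0^se^{h(z-s)}dz=s/\phi(hs)$, we conclude that
$$tu_i(s)-\frac{t\,\phi(hs)}{\sigma s}\longrightarrow0$$
in probability, with $s$ uniform on $[t,2t]$.

It remains to check uniform integrability. The variable $\log(tu_i(s))$ has bounded second moment. On $\{\Xi(2t)\le B\}$, we have $tu_i(s)\le e^{CB}tw(s)$, which also has bounded second moment. The complementary event contributes at most $\|U\|_2\,\mathbb P(\Xi(2t)>B)^{1/2}$ to the mean of $U$, and this is small for large $B$. Lemma 3 now gives the assertion. □

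We can now finish the proof. By Lemmas 1 and 3, the empirical law of the $h_i$ tends to $N(0,\sigma)$, whose density at zero is $f_0=(2\pi\sigma)^{-1/2}$. With $B_3=\sum_{l\ge1}l^{-3}$, expansion in powers of $e^{-|z|}$ gives
$$\int_{\mathbb R}\psi_1=\frac{\pi^2}3-B_3,\qquad\int_{\mathbb R}\psi_2=2B_3.$$
Put $\kappa_l=(f_0/\sigma)\int\psi_l$ for $l=1,2$.

Apply Lemma 6 to the slow variables, whose expected number is $O(n\Lambda/t)$. Apply (11) and (12) to the others. Let $n\to\infty$, $t\to\infty$, $\Lambda\to\infty$ and $\delta\to0$, in this order. We obtain
$$\lim_{t\to\infty}\limsup_{n\to\infty}\ \mathbb E\int_1^2\Big(\Big|\frac{t^2K(tz)}n-\frac{\kappa_1}{z^2}\Big|+\Big|\frac{t^3g^*\cdot u(tz)}n-\frac{\kappa_2}{z^3}\Big|\Big)dz=0.$$
Let $\chi$ be a smooth probability density with compact support in $(1,2)$. By (5), $2N=-\dot K+g^*\cdot u$. Integration by parts therefore gives, in the iterated limit,
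$$\frac{t^3}n\int N(tz)\chi(z)\,dz\longrightarrow\Big(\kappa_1+\frac{\kappa_2}2\Big)\int z^{-3}\chi(z)\,dz.$$
Since $N$ is monotone and the support of $\chi$ can be taken arbitrarily close to $1$,
$$\frac{t^3N(t)}n\longrightarrow\kappa_1+\frac{\kappa_2}2=\frac{\pi^2f_0}{3\sigma}.$$
This proves Theorem 3. □

## 5. Proof of Theorem 1

Fix $T>0$. In the next two lemmas, constants may also depend on $T$. Let $\nu=\sqrt{2/(\pi m)}$, the mean absolute value of a $N(0,1/m)$ variable. We first show that all variables in (2) receive almost the same effective step size.

**Lemma 7** *With probability tending to one, for all $i$ and $t\le T$,*
$$|\theta_i|+u_i+|g_i(u)|\lesssim M,\qquad\big|(|A|u)_i-\nu\,\mathbf 1\cdot u\big|\le n^{o(1)}.$$

*Proof:* We use the deletion notation of Section 4. Gaussian estimates below are made uniform in $t$ by a polynomial grid.

Since $\|\tilde R\|\lesssim\sqrt n$, we have $|x\cdot\tilde R|\lesssim M$. Monotonicity of the exponential gives
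$$\frac d{dt}\,\tfrac12\|R-\tilde R\|^2\le-u_i\,x\cdot(R-\tilde R)=u_i(\theta_i^0+x\cdot\tilde R-\log u_i)\le CMu_i+1.$$
By (3), $\int_0^tu_i\lesssim\|R-\tilde R\|$. Hence $\|R-\tilde R\|\lesssim M$ and $|\theta_i|\lesssim M$.

This argument holds for all $i$ with failure probability $O(n^{-2})$, so it also applies to all the reduced problems simultaneously. All entries of $u$ and $\tilde u$ are therefore at most $n^{o(1)}$. On the common coordinates,
$$\|\theta-\tilde\theta\|\lesssim M,\qquad\|u-\tilde u\|\le n^{o(1)}.$$

Gaussian concentration in $x$ gives
$$|x\cdot(y-\tilde X\tilde u)|\lesssim M,\qquad\sum_{j\ne i}A_{ij}^2\tilde u_j^2\lesssim1,\qquad\sum_{j\ne i}|A_{ij}|\tilde u_j=\nu\,\mathbf 1\cdot\tilde u+O(M).$$
Indeed, the square root of the second expression has mean $O(1)$ and Lipschitz constant $n^{o(1)}$. The third has mean $\nu\sum_j\|x_j\|\tilde u_j$ and Lipschitz constant $O(\sqrt n)$. The third estimate proves the assertion about $|A|u$.

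Finally,
$$g_i(u)=\|x\|^2u_i-x\cdot(y-\tilde X\tilde u)+\sum_{j\ne i}A_{ij}(u_j-\tilde u_j).$$
The terms with $|\theta_j-\tilde\theta_j|\le1$ sum to $O(M)$ by the Cauchy–Schwarz inequality. There are $O(M^2)$ other terms, each at most $n^{-1/2+o(1)}$. Thus $g_i(u)=\|x\|^2u_i+O(M)$. Equation (4) now gives $u_i\lesssim M$, and then $|g_i(u)|\lesssim M$. □

Define times $t_k$ by
$$\nu\int_0^{t_k}\mathbf 1\cdot u\,ds=k. \tag{15}$$

**Lemma 8** *If $0\le\epsilon\le n^{-\beta}$, then, with probability tending to one, $\|v^k-u(t_k)\|\le n^{o(1)}$ for all $k$ with $t_k\le T$.*

*Proof:* Apply Lemma 7 on $[0,T+1]$. Since $\|\theta\|\lesssim\sqrt n$, Jensen's inequality gives $\mathbf 1\cdot u\ge cn$. Thus $\ell_k=t_{k+1}-t_k$ is of order $n^{-1/2}$, and
$$\ell_k^{-1}=\nu\,\mathbf 1\cdot u(t_k)+O(M^2).$$
Define $v(t)$ by interpolating $\log v^k$ linearly between the times $t_k$. Put $d=v-u$ and
$$H=\sum_jH_j,\qquad H_j=u_j\log(u_j/v_j)-u_j+v_j.$$
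We have $H(0)=0$. We work up to the first time at which $H=n^{1/20}$.

If $v_j\le2\max_lu_l$, then $d_j^2\lesssim MH_j$. Otherwise $|d_j|\lesssim H_j$. Together with Lemma 1(a), this gives
$$\|d\|\lesssim\sqrt{MH}+H\lesssim n^{1/20},\qquad|(|A|d)_i|\lesssim|d_i|+\sqrt{MH}+MH/\sqrt n. \tag{16}$$
Consequently,
$$a_i^k+c_i^k=\ell_k^{-1}+O\big(n^{o(1)}+\sqrt{MH(t_k)}+|d_i(t_k)|\big). \tag{17}$$

Write $g^k=g(v^k)$. Both $g_i^k$ and $b_i$ are $O(n^{1/20})$, so $a_i^k$ and $c_i^k$ are of order $\sqrt n$. The quadratic equation defining $\gamma_i^k$ can be written as
$$(\gamma_i^k-1)(a_i^k+c_i^k/\gamma_i^k)=-g_i^k.$$
It follows that
$$\log\gamma_i^k=-\frac{g_i^k}{a_i^k+c_i^k}+O\big((g_i^k)^2/n\big). \tag{18}$$

By Lemma 7 and (16), $\|g^k\|\lesssim\sqrt n$. Also, the vectors with entries $v_i^kg_i^k$ and $(g_i^k)^2$ have norm $O(M^2\sqrt n)$. In particular, $\|v(t)-v^k\|\lesssim M^2$ on $[t_k,t_{k+1}]$. Combining (17) and (18), we obtain on this interval
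$$\frac d{dt}\log v=-g(v)+E+E',\qquad\|E\|\lesssim n^{o(1)}+\sqrt{MH(t_k)},$$
where $E'\ge0$ is the correction caused by the maximum in (2).

If $E'_j>0$, then $v_j(t)\le2\epsilon\le e^{-CM}\le u_j(t)$. Hence $d\cdot E'\le0$. Differentiating $H$ gives
$$\dot H=-\sum_jg_j(u)H_j-d\cdot Ad+d\cdot(E+E')\ \lesssim\ MH(t)+MH(t_k)+n^{o(1)}.$$
Grönwall's inequality, applied to $\sup_{s\le t}H(s)$, yields $H\le e^{CM}n^{o(1)}=n^{o(1)}$. The threshold $n^{1/20}$ is therefore never reached, and (16) proves the lemma. □

Now let $k=\lfloor\tau k_0\rfloor$. By Lemma 2, the integral in (15) equals $t_k\,\mathbf 1\cdot v^*+O(n)$. By Lemma 1, with probability tending to one,
$$\big|t_k-\tau\sqrt{2\pi/\sigma}\big|\le C,$$
where $C$ does not depend on $\tau$. Lemma 8 gives $F(v^k)-F(u(t_k))=o(n)$. Since $F(u(t))$ is monotone, Theorem 3 yields
$$\frac{\tau^3(F(v^k)-F^*)}n\longrightarrow\frac{\pi^2}{3\sigma\sqrt{2\pi\sigma}}\Big(\frac\sigma{2\pi}\Big)^{3/2}=\frac1{12}.$$
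Finally, Lemma 1(b) gives $|F^*|=\frac12(\|y\|^2-\|r^*\|^2)=(\frac14+o(1))n$. This proves Theorem 1. □

## 6. Conclusion

For overdetermined Gaussian nonnegative least squares, we have found the leading term of the number of iterations of the multiplicative update, in the limit of large dimension followed by high accuracy. It is $k_0(3\eta)^{-1/3}$, both for the original update and for the modified update with a polynomially small lower bound. In this model, the result confirms the observation of Katayama and Takahashi that the modification leaves the iteration count unchanged.

Our accuracy measure is the objective error, rather than their componentwise KKT test, and we give no explicit rate at which $\eta$ may decrease with $n$. Other remaining problems are the singular case $\alpha<1$ and the crossover from the inverse-cube law to linear convergence when $\epsilon$ is fixed.
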